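# A Short Proof of Strong Convergence for a Two-Step Inertial Viscosity Algorithm with Application to Convex Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rozyyev and Suantai proved that a two-step inertial viscosity algorithm converges strongly in a real Hilbert space under four control conditions. The operators are assumed to be nonexpansive, to have a common fixed point and to satisfy condition (Z). We give a short, self-contained proof of their full theorem. It rests on one inequality, used only at the steps that make almost no progress toward the limit. It needs no preliminary bound on the whole sequence, no expansion of the inertial terms, no auxiliary lemma on real sequences and no division into cases. The argument works under weaker control conditions, and it yields their convergence theorem for convex bilevel optimization.

2020 *Mathematics Subject Classification.* 47H09, 47J25, 90C25.

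*Key words and phrases.* Viscosity approximation; inertial algorithm; condition (Z); strong convergence; convex bilevel optimization.

## 1. Introduction

Many optimization problems ask for one distinguished point in the fixed point set of a nonexpansive mapping. Convex bilevel optimization is an example.

**Inner-level problem:**

$$\min_{x\in\mathbb R^d}\{f(x)+g(x)\}.\tag{1.1}$$

Here $f$ is convex with an $L_f$-Lipschitz gradient, and $g$ is proper, convex and lower semicontinuous. The set $\Omega$ of minimizers is assumed to be nonempty.

**Outer-level problem:**

$$\min_{x\in\Omega}\omega(x).\tag{1.2}$$

Here $\omega$ is $\sigma$-strongly convex with an $L_\omega$-Lipschitz gradient. The constants $L_f$, $L_\omega$ and $\sigma$ are positive.

To select a fixed point of a nonexpansive mapping $T$, Halpern [2] averaged $Tx_n$ with a fixed anchor. Moudafi [3] replaced the anchor by a contraction $F$, which gives the viscosity method

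$$x_{n+1}=\gamma_nF(x_n)+(1-\gamma_n)Tx_n.$$

Sabach and Shtern [4] applied this method to (1.1)–(1.2). Shehu, Vuong and Zemkoho [5] added an inertial term of the kind introduced by Polyak [6]. Recently, Rozyyev and Suantai [1] proposed a scheme with two inertial terms for a sequence of nonexpansive mappings satisfying condition (Z). Their main result, [1, Theorem 3.2], is the subject of this paper.

Proofs of such results usually show that the iterates are bounded, derive a recursion for the squared distance to the limit, and then analyze that recursion. Aoyama, Kimura and Kohsaka [9] do this for a Halpern-type method under condition (Z). They treat two cases, one with the lemma of Xu [7] and one with the lemma of Maingé [8]. A viscosity theorem for sequences of mappings is given in [10], and a recent two-case proof is written out in [11, Theorem 4.3]. Saejung and Yotkaew [12] packaged both cases into one lemma. Barros, Behling, Guigues and Santos [13, Lemma 3.1] prove a related lemma by treating the lower and upper limits separately.

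The proof in [1], the only earlier proof of that theorem known to us, follows this pattern. It bounds the iterates by induction, estimates four squared norms, collects a five-term remainder and invokes the lemma of [12].

We replace the pattern by one statement, (3.6) below: from some index on, each step either ends in a prescribed ball around the limit or reduces the distance by a fixed multiple of the effective step size. If this failed, a single inequality along the exceptional steps would give boundedness, a vanishing residual and convergence along those steps, which is contradictory. The statement concerns distances rather than their squares, so the triangle inequality disposes of both inertial terms.

Several ingredients are borrowed. Examining the steps at which the distance fails to decrease is the idea behind [8, 12]. A similar alternative between proximity and descent is familiar from subgradient methods [14]. Our estimates for $z_n$ and $y_n$ are standard and also occur in [1]. Keeping a residual divided by the step size in such an estimate is a known device in work on split feasibility problems. The final weak compactness argument goes back to Browder [15], and we apply condition (Z) to a subsequence as in [9, Lemma 3.6]. Our contribution is to choose the exceptional steps so that these elementary ingredients suffice; see Remark 3.1.

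Section 2 fixes the terminology. Section 3 contains the algorithm, the proof and the application to (1.1)–(1.2). Section 4 concludes.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence, and $\mathrm{Fix}(T)$ is the fixed point set of $T$.

**Definition 2.1.** A mapping of $H$ into itself is *nonexpansive* if it is $1$-Lipschitz. It is a *$k$-contraction* if it is $k$-Lipschitz with $0\le k<1$.

**Definition 2.2** (see [9]). Let $T_n:H\to H$, $n\ge1$, have a nonempty set $\Gamma$ of common fixed points. Then $\{T_n\}$ satisfies *condition (Z)* if $\Gamma$ contains all weak cluster points of each bounded sequence $\{v_n\}$ with $\|v_n-T_nv_n\|\to0$.

We use the following textbook facts [16]. A bounded sequence in $H$ has a weakly convergent subsequence. The fixed point set of a nonexpansive mapping is closed and convex. The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive and satisfies

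$$\langle x-P_Cx,\;q-P_Cx\rangle\le0\qquad(x\in H,\ q\in C).\tag{2.1}$$

In particular, for a contraction $F$, Banach's theorem gives exactly one point $x^*$ with $x^*=P_CF(x^*)$. Finally, expanding the inner products gives

$$\|(1-t)a+tb\|^2=(1-t)\|a\|^2+t\|b\|^2-t(1-t)\|a-b\|^2\qquad(a,b\in H,\ t\in\mathbb R).\tag{2.2}$$

## 3. Main Results

The standing hypotheses are those of [1]:

- each $T_n:H\to H$ is nonexpansive;
- $\Gamma:=\bigcap_{n\ge1}\mathrm{Fix}(T_n)$ is nonempty;
- condition (Z) holds for $\{T_n\}$;
- $F:H\to H$ is a $k$-contraction.

**Algorithm 1** (Rozyyev and Suantai [1]).

**Initialization.** Fix positive sequences $\{\beta_n\},\{\gamma_n\},\{\tau_n\},\{\xi_n\}$, bounded nonnegative sequences $\{\mu_n\},\{\eta_n\}$, and points $x_0,x_1,y_0\in H$.

**Iterative steps.** For $n\ge1$, put

$$\begin{aligned}
w_n&=x_n+\theta_n(x_n-x_{n-1}),\\
z_n&=(1-\gamma_n)T_nw_n+\gamma_nF(w_n),\\
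y_n&=(1-\beta_n)T_nw_n+\beta_nT_nz_n,\\
x_{n+1}&=y_n+\alpha_n(y_n-y_{n-1}),
\end{aligned}$$

where

$$\theta_n=\min\Big\{\mu_n,\frac{\tau_n}{\|x_n-x_{n-1}\|}\Big\},\qquad
\alpha_n=\min\Big\{\eta_n,\frac{\xi_n}{\|y_n-y_{n-1}\|}\Big\}.$$

A quotient with zero denominator is read as $+\infty$.

**Theorem 3.1.** *Under the standing hypotheses, let $\{x_n\}$ be generated by Algorithm 1, and suppose that*

- (C1) $0<\epsilon_1\le\beta_n\le\epsilon_2<1$ *for some constants* $\epsilon_1,\epsilon_2$;
- (C2) $0<\gamma_n<1$, $\gamma_n\to0$ *and* $\sum_n\gamma_n=\infty$;
- (C3) $\tau_n/\gamma_n\to0$;
- (C4) $\xi_n/\gamma_n\to0$.

*Then $\{x_n\}$ converges strongly to the unique $x^*\in\Gamma$ with $x^*=P_\Gamma F(x^*)$. The same conclusion holds if* (C1)–(C4) *are replaced by the weaker conditions*

$$\beta_n,\gamma_n\in(0,1),\qquad\sum_n\beta_n\gamma_n=\infty,\qquad\frac{\gamma_n}{1-\beta_n}\to0,\qquad\frac{\tau_n+\xi_n}{\beta_n\gamma_n}\to0.\tag{3.1}$$

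*Proof.* Conditions (C1)–(C4) imply (3.1), so we assume only (3.1). It gives $\gamma_n\to0$ and $\xi_n\to0$.

The algorithm and the hypotheses are invariant under a change of origin, so we may take $x^*=0$. Put $u=F(0)$. Then $\|T_nx\|\le\|x\|$ and $\|F(x)-u\|\le k\|x\|$ for all $x\in H$. By (2.1), $\langle u,q\rangle\le0$ for all $q\in\Gamma$. The definitions of $\theta_n$ and $\alpha_n$ give

$$\|w_n-x_n\|\le\tau_n,\qquad\|x_{n+1}-y_n\|\le\xi_n.\tag{3.2}$$

Since $z_n-\gamma_nu=(1-\gamma_n)T_nw_n+\gamma_n(F(w_n)-u)$, we have

$$\|z_n-\gamma_nu\|\le\big(1-(1-k)\gamma_n\big)\|w_n\|,\tag{3.3}$$

and hence

$$\max\{\|z_n\|,\|y_n\|\}\le\|w_n\|+\gamma_n\|u\|.\tag{3.4}$$

Squaring (3.3) gives $\|z_n\|^2\le(1-(1-k)\gamma_n)\|w_n\|^2+2\gamma_n\langle u,z_n\rangle$. With $d_n=\|T_nw_n-T_nz_n\|$, identity (2.2) therefore yields

$$\begin{aligned}
\|y_n\|^2&\le(1-\beta_n)\|w_n\|^2+\beta_n\|z_n\|^2-\beta_n(1-\beta_n)d_n^2\\
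&\le\|w_n\|^2-\beta_n\gamma_n\Big[(1-k)\|w_n\|^2+\frac{1-\beta_n}{\gamma_n}d_n^2-2\langle u,z_n\rangle\Big].
\end{aligned}\tag{3.5}$$

Fix $\varepsilon>0$. We claim that there is an integer $m\ge1$ such that

$$\|x_{n+1}\|\le\max\Big\{\varepsilon,\ \|x_n\|-\frac{\beta_n\gamma_n}{m}\Big\}\qquad\text{for all }n\ge m.\tag{3.6}$$

This claim proves the theorem. Indeed, iterating it gives $\|x_{n+1}\|\le\max\{\varepsilon,\ \|x_m\|-\frac1m\sum_{i=m}^n\beta_i\gamma_i\}$, and this maximum equals $\varepsilon$ for all large $n$.

Suppose that (3.6) fails for every $m$. Then we can choose indices $n_1<n_2<\cdots$ such that, for $n=n_j$,

$$\|x_{n+1}\|>\varepsilon\qquad\text{and}\qquad\|x_n\|-\|x_{n+1}\|<\frac{\beta_n\gamma_n}{j}.$$

From now on, $n$ runs through these indices only. By (3.2) and (3.1),

$$\|w_n\|-\|y_n\|\le\rho_n\beta_n\gamma_n,\qquad\text{where }\ \rho_n:=\frac1j+\frac{\tau_n+\xi_n}{\beta_n\gamma_n}\to0.$$

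Since $a^2-b^2\le2a(a-b)$ for real $a,b$, we get $\|w_n\|^2-\|y_n\|^2\le2\rho_n\beta_n\gamma_n\|w_n\|$. Combining this with (3.5) and dividing by $\beta_n\gamma_n$, we obtain

$$(1-k)\|w_n\|^2+\frac{1-\beta_n}{\gamma_n}\,d_n^2\ \le\ 2\langle u,z_n\rangle+2\rho_n\|w_n\|.\tag{3.7}$$

By (3.4), the right side of (3.7) is at most $2(\|u\|+\rho_n)\|w_n\|+2\|u\|^2$, while the left side is at least $(1-k)\|w_n\|^2$. So $w_n$ is bounded, and hence so are $z_n$, $T_nw_n$, $F(w_n)$ and the right side of (3.7). As $\gamma_n/(1-\beta_n)\to0$, inequality (3.7) now forces $d_n\to0$. Thus

$$\|z_n-T_nz_n\|\le\gamma_n\|F(w_n)-T_nw_n\|+d_n\to0.$$

Pass to a further subsequence along which $z_n\rightharpoonup q$. Condition (Z) applies to the full sequence that equals $z_n$ at the selected indices and $0\in\Gamma$ at all others, so $q\in\Gamma$. The right side of (3.7) then tends to $2\langle u,q\rangle\le0$, and therefore $w_n\to0$. By (3.2) and (3.4),

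$$\varepsilon<\|x_{n+1}\|\le\|w_n\|+\gamma_n\|u\|+\xi_n\to0.$$

This contradiction proves (3.6). $\square$

**Remark 3.1.** The saving comes from the threshold in (3.6). Maingé's method selects steps at which the distance does not drop. There may be only finitely many of these, so a second case is needed. The lemma of Saejung and Yotkaew selects steps at which the squared distance drops by at most $o(1)$. That bound is too weak to be divided by $\beta_n\gamma_n$, so a recursion along the whole sequence is still needed.

We select steps at which the distance drops by at most $o(\beta_n\gamma_n)$. Such steps exist, with $\|x_{n+1}-x^*\|$ bounded away from zero, whenever convergence fails. The division is then possible and gives (3.7).

**Remark 3.2.** Conditions (3.1) allow $\beta_n\to0$ and also $\beta_n\to1$. However, the limit $0$ of $\gamma_n/(1-\beta_n)$ cannot be replaced by any positive number. To see this, take $H=\mathbb R$, $T_n=-I$, $F\equiv1$ and $c>0$, with

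$$\mu_n=\eta_n=0,\qquad\gamma_n=\frac1{n+1},\qquad\beta_n=\frac1{1+c\gamma_n},\qquad\tau_n=\xi_n=\gamma_n^2.$$

Then $\gamma_n/(1-\beta_n)\to1/c$, while the standing hypotheses and the rest of (3.1) hold. The algorithm becomes

$$x_{n+1}=x_n-\beta_n\gamma_n\big((2c+1)x_n+1\big).$$

If $x_1=-1/(2c+1)$, the sequence is constant and lies outside $\Gamma=\{0\}$.

We now return to the bilevel problem.

**Algorithm 2** (the forward–backward form of Algorithm 1; see [1]). Choose $0<s\le2/(L_\omega+\sigma)$ and $c_n\in(0,2/L_f)$ with $\inf_nc_n>0$. Run Algorithm 1 in $\mathbb R^d$ with

$$T_n=\operatorname{prox}_{c_ng}(I-c_n\nabla f),\qquad F=I-s\nabla\omega,$$

where $\operatorname{prox}_{cg}(v)$ is the minimizer of $g+\frac1{2c}\|\cdot-v\|^2$.

In [1], the step sizes $c_n$ converge to a positive limit, so $\inf_nc_n>0$. The next result therefore contains [1, Theorem 3.3].

**Theorem 3.2.** *Let $f,g,\omega$ and $\Omega\neq\emptyset$ be as in* (1.1)–(1.2). *Assume* (C1)–(C4) *or, more generally,* (3.1). *Then the sequence generated by Algorithm 2 converges to the point $x^*=P_\Omega F(x^*)$, which is the unique solution of* (1.2).

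*Proof.* We use three standard facts of convex analysis [16]:

- The mapping $\operatorname{prox}_{cg}$ is nonexpansive, and $p=\operatorname{prox}_{cg}(v)$ if and only if $v-p\in c\,\partial g(p)$.
- The graph of $\partial g$ is closed.
- (Baillon–Haddad) A convex function $h$ with an $L$-Lipschitz gradient satisfies $\|\nabla h(x)-\nabla h(y)\|^2\le L\langle\nabla h(x)-\nabla h(y),x-y\rangle$.

For $t>0$, the last fact gives

$$\|(I-t\nabla h)x-(I-t\nabla h)y\|^2\le\|x-y\|^2-t(2-tL)\langle\nabla h(x)-\nabla h(y),x-y\rangle.$$

Taking $h=f$ and $t=c_n$ shows that $T_n$ is nonexpansive. Taking $h=\omega$ and $t=s$, and using strong convexity, gives

$$\|F(x)-F(y)\|^2\le\big(1-s\sigma(2-sL_\omega)\big)\|x-y\|^2.$$

Since $sL_\omega<2$, the mapping $F$ is a contraction.

By the first fact, $p=T_nv$ if and only if

$$\frac{v-p}{c_n}-\nabla f(v)\in\partial g(p).\tag{3.8}$$

Hence $\mathrm{Fix}(T_n)=\{v:-\nabla f(v)\in\partial g(v)\}=\Omega$. Suppose that $v_n-T_nv_n\to0$ and that a subsequence of $\{v_n\}$ converges to $q$. Put $v=v_n$ and $p=T_nv_n$ in (3.8) and pass to the limit along that subsequence, using $\inf_nc_n>0$. This gives $-\nabla f(q)\in\partial g(q)$, so $q\in\Omega$. Weak and strong convergence agree in $\mathbb R^d$, so condition (Z) holds.

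Theorem 3.1 now gives $x_n\to x^*=P_\Omega F(x^*)$. By (2.1), $\langle\nabla\omega(x^*),q-x^*\rangle\ge0$ for all $q\in\Omega$. Strong convexity then yields $\omega(q)\ge\omega(x^*)+\frac\sigma2\|q-x^*\|^2$ on $\Omega$, so $x^*$ is the unique solution of (1.2). $\square$

## 4. Conclusions

The strong convergence theorem of Rozyyev and Suantai follows from the descent statement (3.6), which in turn follows from the single inequality (3.7). The proof uses only elementary Hilbert space facts and remains valid when (C1)–(C4) are weakened to (3.1). The inertial terms enter only through (3.2), so the conclusion also holds for arbitrary perturbations of norms at most $\tau_n$ and $\xi_n$ in their place. Like the original proof, the argument gives no rate of convergence.

## References

[1] Rozyyev, S.; Suantai, S. A new two-steps inertial viscosity algorithm for convex bilevel optimization problems with application to machine learning. *Carpathian J. Math.* **43** (2027), no. 1, 183–198.

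[2] Halpern, B. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* **73** (1967), 957–961.

[3] Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **241** (2000), 46–55.

[4] Sabach, S.; Shtern, S. A first order method for solving convex bilevel optimization problems. *SIAM J. Optim.* **27** (2017), 640–660.

[5] Shehu, Y.; Vuong, P. T.; Zemkoho, A. An inertial extrapolation method for convex simple bilevel optimization. *Optim. Methods Softw.* **36** (2021), 1–19.

[6] Polyak, B. T. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* **4** (1964), no. 5, 1–17.

[7] Xu, H.-K. Iterative algorithms for nonlinear operators. *J. London Math. Soc. (2)* **66** (2002), 240–256.

[8] Maingé, P.-E. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.* **16** (2008), 899–912.

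[9] Aoyama, K.; Kimura, Y.; Kohsaka, F. Strong convergence theorems for strongly relatively nonexpansive sequences and applications. arXiv:1202.1628.

[10] Aoyama, K.; Kohsaka, F. Viscosity approximation process for a sequence of quasinonexpansive mappings. *Fixed Point Theory Appl.* **2014** (2014), Article 17.

[11] Sulaver, E. Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems. arXiv:2612.42517.

[12] Saejung, S.; Yotkaew, P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.* **75** (2012), 742–750.

[13] Barros, P.; Behling, R.; Guigues, V.; Santos, L.-R. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451.

[14] Shor, N. Z. *Minimization Methods for Non-Differentiable Functions.* Springer, Berlin, 1985.

[15] Browder, F. E. Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. *Arch. Rational Mech. Anal.* **24** (1967), 82–90.

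[16] Bauschke, H. H.; Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* 2nd ed., Springer, Cham, 2017.
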